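\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Far Advanced Harmonic Can Be Tuned,\\ and the Limits of Container Algorithms for Online Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Martin recently lowered the asymptotic competitive ratio of the Advanced Harmonic bin packing algorithm to $1.57821\ldots$ by re-tuning its proportions, and asked where such tuning must stop. To our knowledge, the only bound proved to apply was the general one, $1.54278$. We prove that Advanced Harmonic has ratio at least $1.5619$ for every choice of class boundaries and proportions. The proof works for deterministic \emph{container algorithms}, which place at most one container of volume above $1/2$ and one of volume at most $1/2$ in a bin, and use finitely many container volumes for items of size at most $1/3$. If such an algorithm pairs the items in $(1/3,1/2]$ in fixed proportions, its ratio is at least $1.5614$, however it groups the smaller items and combines the containers. If it combines the containers of small items greedily, its ratio is at least $104/67=1.5522\ldots$, even when all its proportions are adaptive. We also construct a container algorithm with both properties and ratio at most $1.57$. The best ratio of a container algorithm with fixed pairing is thus determined to within $0.009$. All proofs can be checked by hand.
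\end{abstract}

\section{Introduction}

An online bin packing algorithm receives items with sizes in $(0,1]$ and puts each into a bin of capacity one before seeing the next. We compare the number of bins it uses, $\ALG$, with the offline minimum $\OPT$. Its \emph{ratio} is the infimum of the numbers $R$ for which $\ALG\le R\cdot\OPT+O(1)$ on all inputs. All algorithms in this paper are deterministic.

Balogh, B\'ek\'esi, D\'osa, Epstein and Levin proved that every algorithm has ratio above $1.54278$ \cite{LB}, and that their algorithm Advanced Harmonic achieves $1.57829$ \cite{AH}. Martin \cite{M} improved the upper bound to $1.5782147437\ldots$ by changing the parameters. He left open how much tuning can give, since the floor of $1.5762$ due to Heydrich and van Stee \cite{HS} was proved for a different framework. As a way forward, he proposed deciding adaptively how many items of size in $(1/3,1/2]$ to pair.

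We bound what either approach can achieve. The results concern the container algorithms defined in Section 2, and two properties of Advanced Harmonic: \emph{fixed pairing} of the items in $(1/3,1/2]$, and \emph{greedy} combination of the containers of smaller items.

\begin{enumerate}
\item \textbf{A floor for all tuning.} Advanced Harmonic has ratio at least $1.5619$ for all parameters (Corollary 3.6). More than half of the interval from $1.54278$ to $1.57821$ is therefore out of its reach.
\item \textbf{Fixed pairing alone gives almost the same floor.} Every container algorithm with fixed pairing has ratio at least $1.5614$ (Theorem 3.5). It may group small items adaptively and use any rule for combining containers.
\item \textbf{A floor for adaptive proportions.} Every greedy container algorithm has ratio at least $104/67$ (Theorem 3.4). This covers Advanced Harmonic with any adaptive rule in place of its proportions.
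\item \textbf{A nearly matching example.} There is a greedy container algorithm with fixed pairing and ratio at most $1.57$ (Theorem 4.2). It uses fixed proportions in every size class, so the floor of $1.5762$ does not extend to all container algorithms with fixed proportions.
\end{enumerate}

The lower bounds concern the number of bins actually used, so a sharper analysis cannot avoid them. The algorithm in the last item measures how much room is left in Theorem 3.5. It is not an instance of Advanced Harmonic, whose best parameters we do not determine.

\section{Preliminaries}

\subsection{Container algorithms}

An item is \emph{small} if its size is at most $1/3$, \emph{medium} if its size is in $(1/3,1/2]$, and \emph{huge} otherwise. A \emph{container algorithm} puts each item into a container. A container is assigned permanently to a bin when it receives its first item. It has a \emph{volume}, which is at least the total size of its items. It is \emph{positive} if its volume exceeds $1/2$ and \emph{negative} otherwise. A bin holds at most one positive and at most one negative container, of total volume at most one. A container is \emph{lone} if it is the only one in its bin.

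There are four kinds of containers.
\begin{itemize}
\item A \emph{small container} holds any collection of small items. Its volume is chosen from a finite set $\mathcal V$ that depends only on the algorithm.
\item A \emph{huge container} holds one huge item, whose size is its volume.
\item A \emph{single} holds one medium item, whose size is its volume.
\item A \emph{pair} holds one or two medium items. Its volume is at least twice the size of each.
\end{itemize}
A lone single may be turned into a pair. Otherwise kinds and volumes never change. Singles and pairs are called \emph{medium containers}. No bin can hold two of them.

The algorithm has \emph{fixed pairing} if $(1/3,1/2]$ is partitioned into finitely many intervals, each with a constant $\kappa\in[1/2,1]$, such that the following holds. Whenever the input consists of small items and $n$ medium items from that interval, there are $\kappa n+O(1)$ medium containers. Constants in $O(1)$ depend only on the algorithm.

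The algorithm is \emph{greedy} if, whenever the input consists of small items only, no lone positive container and lone negative container have total volume at most one.

\subsection{Advanced Harmonic}

For all class boundaries, proportions and tiny-container volumes, Advanced Harmonic is a greedy container algorithm with fixed pairing. This follows from three facts in \cite[Sections 2 and 3]{AH}.

First, its containers and bins have the form above. Its small and tiny items are our small items, and its large items are our medium items. Its type 1 and type 2 containers of large items are our singles and pairs. Second, a new container of small or tiny items opens a bin only if it fits with no lone container of the opposite sign. Third, among the $m$ containers of a large class $j$, the number of type 2 is $\alpha_{2j}m+O(1)$, and at most four of those hold only one item. Hence $\kappa=1/(1+\alpha_{2j})$. We use nothing else about the algorithm.

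\section{The lower bounds}

Fix a container algorithm and a number $R\in(3/2,2)$ with $\ALG\le R\cdot\OPT+O(1)$. We present one prefix of small items and describe its packing by five numbers. Each continuation of the prefix then gives an inequality between them.

\subsection{The prefix}

Let $t\ge2$ and $N=12\cdot7^t$. Choose a rational $\varepsilon$ with $0<13\varepsilon\le7^{-t}$ such that $\mathcal V$ meets neither $(2/7,2/7+4\varepsilon]$ nor $(1/3,1/3+\varepsilon]$. If the algorithm has fixed pairing, require also that $(1/3,1/3+\varepsilon)$ lie in the first interval of its partition. Let $\kappa$ be the constant of that interval.

The prefix consists of batches $j=t,t-1,\ldots,1$, in this order. Batch $j$ has $N$ items of size $(1+\varepsilon)7^{-j}$. Taking $6\cdot7^{j-1}$ items from each of the batches $t,\ldots,j$ gives total size $(1+\varepsilon)(1-7^{j-1-t})\le1$. So the number $\ALG_j$ of bins in use after batch $j$ satisfies
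\begin{equation}\label{stop}
\ALG_j\le \frac{RN}{6\cdot7^{j-1}}+O(1).
\end{equation}
The whole prefix splits into $N$ \emph{bundles}, each with one item from every batch. A bundle has size at most $1/6-2\varepsilon$.

If a bin has load $(1+\varepsilon)L$ after the prefix, its \emph{rank} is $\lfloor7L\rfloor$. A bin of rank $r$ has load strictly above $r/7$. This gives the rank bounds for the five types of bins in Table 1.

\begin{table}[htbp]
\centering\small
\caption{The bins after the prefix.}
\begin{tabular}{cllc}
\toprule
Type & Contents & Number & Rank at most\\
\midrule
1 & a lone container of volume at most $2/7$ & $n_1N$ & 1\\
2 & a lone container of volume in $(2/7,1/3]$ & $n_2N$ & 2\\
3 & a lone container of volume in $(1/3,1/2]$ & $n_3N$ & 3\\
4 & a lone container of volume in $(1/2,2/3)$ & $n_4N$ & 4\\
5 & two containers, or one of volume at least $2/3$ & $n_5N$ & 6\\
\bottomrule
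\end{tabular}
\end{table}

Let $t\to\infty$ along a subsequence on which $n_1,\ldots,n_5$ converge. From now on these symbols denote the limits, and we omit terms $o(N)$ when counting. Put
\[
\nu=n_1+n_2+n_3+n_4+n_5,\qquad P=n_4+n_5,\qquad g=n_3+n_5.
\]
Thus $\nu$ counts all bins of the prefix, and $P$ counts those with a positive container. The bins counted by $g$ can receive no medium container, since a single is negative with volume above $1/3$ and a pair is positive with volume above $2/3$.

\begin{lemma}[total rank]
\begin{equation}\label{rank}
\nu+3P+2g+n_2\ \ge\ \frac76-\frac R{48}.
\end{equation}
\end{lemma}

\begin{proof}
The left side equals $n_1+2n_2+3n_3+4n_4+6n_5$, so it suffices to bound the sum of the ranks from below. For a bin opened in batch $k$, the number $L$ is a multiple of $7^{-k}$. Hence
\[
\lfloor7L\rfloor\ge7L-(1-7^{1-k})=7L-\sum_{j=2}^k6\cdot7^{1-j}.
\]
This bin is counted in $\ALG_j$ exactly when $j\le k$. Summing over the bins and using \eqref{stop}, the total rank is at least
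\[
\frac76(1-7^{-t})N-\sum_{j=2}^t6\cdot7^{1-j}\ALG_j
\ \ge\ \frac76N-RN\sum_{j\ge2}49^{1-j}-O(1).
\]
The last series sums to $1/48$.
\end{proof}

\subsection{The continuations}

\begin{lemma}[all container algorithms]
\begin{align}
\nu&\le R/6,\label{a}\\
P&\le(R-1)/3,\label{b}\\
P+g&\le 3R/2-2,\label{c}\\
P+g+n_2&\le\tfrac76\,(3R/2-2).\label{d}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{a} is \eqref{stop} for $j=1$. For \eqref{b}, present $N/3$ items of size $1/2+\varepsilon$. Each fits with three bundles, so $\OPT\le N/3$. The algorithm has $PN+N/3$ positive containers, all in different bins.

For the other two inequalities, let $b$ be a medium size. Suppose that the prefix splits into an even number $n$ of parts, each of size at most $1/2-\varepsilon-b$. Suppose also that $K$ bins of the prefix cannot receive a container with an item of size $b$. Present $n$ items of size $b$, and let $m$ be the number of medium containers. Two items and two parts fit in a bin, so
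\begin{equation}\label{first}
K+m\le Rn/2.
\end{equation}
Now present $n$ items of size $1/2+\varepsilon$, after which $\OPT\le n$. There are at least $n-m$ pairs. Counting positive containers gives
\begin{equation}\label{second}
PN+(n-m)+n\le Rn.
\end{equation}
The sum of the two inequalities is $PN+K\le(3R/2-2)n$.

For \eqref{c}, take $b=1/3+\varepsilon/2$, the $N$ bundles as parts, and $K=gN$.

For \eqref{d}, take $b=5/14-2\varepsilon$. Each item of batch $1$ is a part by itself. The other batches form $N/6$ parts, each with six items from every batch $j\ge2$. This gives $n=7N/6$ parts of size at most $(1+\varepsilon)/7$. A bin of type 2 cannot receive a single, because its container is negative. It cannot receive a pair, because its container has volume above $2/7+4\varepsilon=1-2b$. So we may take $K=(g+n_2)N$.
\end{proof}

The next lemma is the only place where fixed pairing is used. Define
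\[
\xi(\kappa)=\max\Bigl\{0,\ 1-\frac{R-1}{\kappa}\Bigr\}.
\]

\begin{lemma}[fixed pairing]
If the algorithm has fixed pairing, then
\begin{align}
P&\le R-2+\kappa,\label{e}\\
g&\le R/2-\kappa-\xi(\kappa)\,(1+\nu-R/2).\label{f}
\end{align}
\end{lemma}

\begin{proof}
In the input used for \eqref{c} we have $n=N$ and $m=\kappa N$. Then \eqref{second} gives \eqref{e}, and \eqref{first} gives \eqref{f} when $\xi(\kappa)=0$. Assume from now on that $\xi=\xi(\kappa)>0$.

After the prefix, present medium items adaptively. Keep an open interval, initially $(1/3,1/3+\varepsilon)$, and let the next size be its midpoint. If the item opens a new bin, keep the lower half of the interval. Otherwise keep the upper half. Stop when $N$ medium items have opened bins, which must happen because a bin holds at most two of them. Let $n\ge N$ be the number of medium items, and let $\gamma$ be the midpoint of the final interval. The $N$ opening items are larger than $\gamma$, and the other $n-N$ are smaller.

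We first bound the final number $m=\kappa n+O(1)$ of medium containers. Consider the moment when $N$ medium items had arrived, and let $D$ medium containers lie in bins of the prefix at that moment. The algorithm then used $\nu N+\kappa N-D$ bins, while $\OPT\le N/2$. Hence $D\ge(\nu+\kappa-R/2)N$. At the end there are also $N$ medium containers outside the bins of the prefix, so
\begin{equation}\label{m}
m\ge(1+\nu+\kappa-R/2)N.
\end{equation}

Now present $n-N$ huge items of size $1-\gamma$. Offline, each is packed with one medium item smaller than $\gamma$. The remaining bins get two opening items and two bundles each. Thus $\OPT\le n-N/2$.

The algorithm cannot put a huge item into a bin with a medium container. Such a bin either has two containers already or was opened by an item larger than $\gamma$. It cannot use a bin of type 5, which has a positive container. Nor can it use a bin of type 3, whose container has volume above $1/3+\varepsilon>\gamma$. Therefore
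\[
gN+m+(n-N)\le R\,(n-N/2).
\]
Substituting $n=m/\kappa$ gives $gN+\xi m\le(1-R/2)N$. Now \eqref{f} follows from \eqref{m} and the identity $\xi\kappa=\kappa-R+1$.
\end{proof}

\subsection{The floors}

\begin{theorem}[adaptive proportions]
Every greedy container algorithm has ratio at least $104/67$.
\end{theorem}

\begin{proof}
The container in a bin of type 4 fits with the container in any bin of type 1 or 2. For a greedy algorithm, therefore, $n_4=0$ or $n_1=n_2=0$.

Suppose that $n_2=0$. The left side of \eqref{rank} is $\nu+2(P+g)+P$, so \eqref{a}, \eqref{b} and \eqref{c} give
\begin{equation}\label{side}
\frac76-\frac R{48}\le\frac R6+(3R-4)+\frac{R-1}3,
\qquad\text{that is,}\qquad R\ge\frac{264}{169}>1.562.
\end{equation}

Suppose that $n_4=0$. Then $P\le g$, and the left side of \eqref{rank} is at most $\nu+\frac32(P+g)+(P+g+n_2)$. Now \eqref{a}, \eqref{c} and \eqref{d} give
\[
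\frac76-\frac R{48}\le\frac R6+\Bigl(\frac32+\frac76\Bigr)\Bigl(\frac{3R}2-2\Bigr),
\qquad\text{that is,}\qquad R\ge\frac{104}{67}.\qedhere
\]
\end{proof}

\begin{theorem}[fixed pairing]
Every container algorithm with fixed pairing has ratio at least $1.5614$. If it is also greedy, its ratio is at least $1.5619$.
\end{theorem}

\begin{proof}
Let $d=R/6-\nu\ge0$, and define
\[
T(\kappa)=R-2+\kappa,\qquad G(\kappa)=R/2-\kappa-\xi(\kappa)(1-R/3).
\]
Lemma 3.3 says that $P\le T$ and $g\le G+\xi d$. In particular $g-d\le G$. Subtracting \eqref{d} from \eqref{rank} gives
\begin{equation}\label{A}
2T+G\ \ge\ 2P+g-d\ \ge\ \frac72-\frac{31R}{16}.
\end{equation}
Using $n_2\le\nu-P$ in \eqref{rank} instead gives
\begin{equation}\label{B}
T+G\ \ge\ P+g-d\ \ge\ \frac7{12}-\frac{17R}{96}.
\end{equation}
The function $\xi$ is continuous, with slope between $0$ and $1/(R-1)$. Since $1-R/3<R-1$, the slope of $G$ lies in $[-2,-1]$. Hence $2T+G$ is nondecreasing in $\kappa$, while $T+G$ and $G$ are nonincreasing.

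If the ratio is below $1.5614$, we may take $R=1.5614$. The right sides of \eqref{A} and \eqref{B} then exceed $0.4747$ and $0.3068$. At $\kappa=0.607$ we have $T=0.1684$ and $G<0.1377$, so $2T+G<0.4745$ and $T+G<0.3061$. Thus \eqref{A} fails for $\kappa\le0.607$ and \eqref{B} fails for $\kappa\ge0.607$, a contradiction.

Now let the algorithm be greedy with ratio below $1.5619$, and take $R=1.5619$. By \eqref{side} we have $n_2>0$, so $n_4=0$ and $P\le g$. Inequality \eqref{f} implies $\kappa\le R/2$, and hence $\xi<1/3$. It follows that $3G\ge3g-d\ge2P+g-d$. By \eqref{A}, both $2T+G$ and $3G$ exceed $0.4738$. At $\kappa=0.596$, however, $T=0.1579$ and $G<0.1576$. So $2T+G<0.4734$ for $\kappa\le0.596$, and $3G<0.4728$ for $\kappa\ge0.596$. This is again a contradiction.
\end{proof}

Together with Section 2.2, this gives our main result.

\begin{corollary}
For every choice of class boundaries, proportions and tiny-container volumes, and every deterministic way of breaking ties, Advanced Harmonic has ratio at least $1.5619$.
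\end{corollary}

\section{A nearly matching algorithm}

\subsection{Classes and packing rules}

Put $\delta=1.215$, $c=0.355$ and $\zeta=10^{-4}$, so that $\delta+c=1.57$.

\emph{Small items.} Each row of Table 2 is a class. Its containers are \emph{full} (volume $1$), \emph{tall} (volume $0.452$) or \emph{short} (volume $2/7$), and it has a parameter $\lambda=1$. The last column lists the exceptions.

Each small item has a \emph{nominal size} $s$. In the first three rows this is its size, and in the others it is the left endpoint of its class. The table also assigns it a number $p\le\delta s$. A class has one open container at a time. Successive containers follow a fixed periodic sequence in which full, tall and short ones occur in the proportion
\[
p\ :\ (\delta s-p)\ :\ \lambda cs.
\]
In the first three rows, a container of volume $V$ is closed when its load exceeds $V-u$, where $u$ is the right endpoint of the class. In the other rows, full, tall and short containers take $k$, $j$ and $i$ items respectively.

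\begin{table}[htbp]
\centering\small
\caption{The small classes.}
\begin{tabular}{lccl}
\toprule
Class & $k,j,i$ & $p$ & Exceptions\\
\midrule
$(0,1/24]$ & & $0.76s$\\
$(1/24,1/15]$ & & $0.83s$\\
$(1/15,1/12]$ & & $0.878s$\\
$(1/12,1/11]$ & $11,4,3$ & $0.073$\\
$(1/11,2/21]$ & $10,4,3$ & $0.077$\\
$(2/21,1/10]$ & $10,4,2$ & $0.079$\\
$(1/10,1/9]$ & $9,4,2$ & $0.089$\\
$(1/9,0.113]$ & $8,4,2$ & $0.096$\\
$(0.113,1/8]$ & $8,3,2$ & $0.1016$\\
$(1/8,1/7]$ & $7,3,2$ & $0.114$\\
$(1/7,0.145]$ & $6,3,2$ & $0.128$ & short volume $0.29$, $\lambda=0.94$\\
$(0.145,0.148]$ & $6,3,2$ & $0.13$ & short volume $0.296$, $\lambda=0.8$\\
$(0.148,0.15]$ & $6,3,2$ & $0.13$ & short volume $0.3$, $\lambda=0.7$\\
$(0.15,0.16]$ & $6,3,1$ & $0.1334$ & tall volume $0.48$\\
$(0.16,1/6]$ & $6,2,1$ & $0.139$\\
$(1/6,1/5]$ & $5,2,1$ & $0.179$\\
$(1/5,0.226]$ & $4,2,1$ & $0.222$\\
$(0.226,1/4]$ & $4,1,1$ & $0.216$\\
$(1/4,2/7]$ & $3,1,1$ & $0.30375$\\
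$(2/7,1/3]$ & $3,1,0$ & $0.327$ & $\lambda=0$\\
\bottomrule
\end{tabular}
\end{table}

The first three rows satisfy
\[
(p/s)(1-u)+(\delta-p/s)(0.452-u)+c(2/7-u)\ge1,
\]
and the others satisfy $kp+j(\delta s-p)+i\lambda cs\ge1$. Consequently, up to $O(1)$, the numbers of full, tall and short containers of a class are at most the sums of $p$, $\delta s-p$ and $\lambda cs$ over its items.

\emph{Huge items.} Divide $(1/2,0.65]$ into classes of length $\zeta$, each open on the left. Within a class, colour the items periodically. Out of every twelve, six get colour $M$, four get $S$, one gets $U$ and one gets $W$. All items larger than $0.65$ get colour $M$.

\emph{Combining containers.} Two containers are \emph{partners} if their total volume is at most one and they are
\begin{itemize}
\item a short container and either a pair or a huge item of colour $S$;
\item a tall container of volume $0.452$ and a huge item of colour $U$;
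\item a tall container of volume $0.48$ and a huge item of colour $W$; or
\item a single and a huge item of colour $M$.
\end{itemize}
A new container joins the oldest lone partner if there is one. Otherwise it opens a bin.

\emph{Medium items.} Table 3 divides $(1/3,1/2]$ into seven ranges, each with a parameter $x$. The volume of a pair is twice the right endpoint of its range. Each range is divided into classes of length at most $\zeta$, open on the left. A class is processed in \emph{rounds} of $2000$ items. A round has a quota of $2000x$ singles and a quota of $1000(1-x)$ pairs.

\begin{table}[htbp]
\centering\small
\caption{The medium ranges. The first begins at $1/3$.}
\begin{tabular}{lccccccc}
\toprule
Right endpoint & $0.35$ & $0.352$ & $0.355$ & $5/14$ & $0.39$ & $0.425$ & $1/2$\\
$x$ & $0.153$ & $0.128$ & $0.125$ & $0.12$ & $0.117$ & $0.067$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

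Each of the first $1000(1+x)$ items of a round starts an \emph{undecided} container. For the purpose of finding partners, it counts as a single while the quota of singles is unfilled, and also as a pair while the quota of pairs is unfilled. As soon as it shares a bin with a partner, it takes the corresponding role permanently. After these items have arrived, the smallest undecided containers fill the quota of singles, and the rest become pairs. The remaining items of the round complete the pairs.

In the terms of Section 2.1, an undecided container is a lone single. So this is a container algorithm with fixed pairing and $\kappa=(1+x)/2$. It is greedy because every positive small container has volume one.

In the analysis we disregard the $O(1)$ bins that meet unfinished rounds. The rules have two consequences.
\begin{enumerate}
\item[(I)] No two lone containers are partners. Indeed, a container was available in its final role for as long as it was undecided.
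\item[(II)] If a round has a lone single, then each of its pairs either shares a bin with a short container or holds an item at least as large as that single.
\end{enumerate}

\subsection{The knapsack bounds}

\begin{lemma}
Let $I$ be a collection of small items of total size $z$.
\begin{enumerate}
\item[(a)] If a medium item with parameter $x$ has size at most $1/2-z$, then $(1-x)/2+\sum_Ip\le0.57$.
\item[(b)] If $z\le1/2$, then $\sum_Ip\le0.57$.
\item[(c)] If $z\le0.48$, then (b) remains true when $p$ is raised to $\delta s=0.18225$ in the class $(0.15,0.16]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $z<1/6$. We claim that $\sum_I(p-0.76s)\le0.0198$. If all items have size at most $1/10$, then $p\le0.878s$, and the sum is at most $0.118/6$. If an item has size in $(1/10,1/8]$, all the others are smaller than $1/15$. The sum is then at most $p-0.76s+0.07(1/6-s)$, evaluated at that item, which is below $0.0195$ in all three rows. If an item is larger than $1/8$, the others are smaller than $1/24$ and contribute zero. The item itself contributes at most $0.0198$ by Table 2.

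For each of the first six ranges, with left endpoint $b$, Table 3 gives
\[
(1-x)/2+0.76(1/2-b)+0.0198\le0.57.
\]
In the last range $z<0.075$, and $1/2+0.878z<0.57$.

(b) Call $p-0.912s$ the surplus of an item. It is positive only in the last five rows, where it is at most $0.027$, $0.0396$, $0.01$, $0.07575$ and $0.067$. At most two items of $I$ come from these rows, and at most one from the last two. So the total surplus is at most $0.57-0.912/2=0.114$, unless $I$ has items from both $(1/5,0.226]$ and $(1/4,2/7]$. In that case the other items have total size below $0.05$, and $\sum_Ip\le0.222+0.30375+0.83\cdot0.05<0.57$.

(c) Now a total surplus of $0.132$ is allowed, and the modified class has surplus $0.04545$. Two items contribute at most $0.07575+0.04545<0.132$. If three items have positive surplus, each is smaller than $0.18$. They contribute at most $2\cdot0.04545+0.027$, unless all three are in the modified class. In that case the sum to be bounded is at most $3\cdot0.18225+0.76\cdot0.03<0.57$. Four items with positive surplus do not fit.
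\end{proof}

\subsection{The ratio}

\begin{theorem}
The algorithm of Section 4.1, which is a greedy container algorithm with fixed pairing, satisfies $\ALG\le1.57\cdot\OPT+O(1)$ on every input.
\end{theorem}

\begin{proof}
We distinguish three cases according to the final packing. In each we give weights to the containers so that every bin of the algorithm weighs at least one. Containers not mentioned weigh one. We then use the fixed proportions to spread the weights over the items, losing $O(1)$ in total. It remains to show that every set $B$ of items of total size at most one weighs at most $1.57$.

In each case the small items weigh at most $\Delta$ times their size, for a specified $\Delta$. The \emph{excess} of an item is its weight minus $\Delta$ times its size. The set $B$ has at most two items that are not small, and it suffices that their excesses sum to at most $1.57-\Delta$.

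\medskip
\emph{Case 1: some short container is lone.} Let $\theta$ be the least volume of a lone short container. For $\theta=2/7$, $0.29$, $0.296$, $0.3$, put $\Lambda=1$, $0.94$, $0.8$, $0.7$ respectively. Give weight $\Lambda$ to the short containers of volume below $\theta$, none of which is lone. Give weight $1/3$ to the pairs of volume at most $1-\theta$ and to the huge items of colour $S$. By (I), these are not lone either. Since $\Lambda+1/3>1$, every bin weighs at least one.

A class whose short volume is at least $\theta$ has $\lambda\le\Lambda$. So we may take $\Delta=\delta+\Lambda c\le1.57$.

A medium item of size at most $(1-\theta)/2$ weighs $x+(1-x)/6<0.3$ and has negative excess. A larger one weighs $(1+x)/2$, and its excess is at most $(1+x+\Delta\theta-\Delta)/2$. For the four values of $\theta$, such an item has $x\le0.117$, $0.12$, $0.125$, $0.128$. Hence $1+x+\Delta\theta$ is at most $1.5656$, $1.5692$, $1.5688$, $1.5671$. A huge item of size at most $0.65$ weighs $7/9<1.57/2$. All these items therefore have excess at most $(1.57-\Delta)/2$.

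If $B$ has an item larger than $0.65$, no other item of $B$ has positive excess. Then $B$ weighs at most $1+0.35\Delta<1.57$.

\medskip
\emph{Case 2: no short container is lone, but some single is.} Let $\varphi\le0.425$ be the least size of a lone single. Put $\mu=1/2$ if $\varphi\le0.39$, and $\mu=1/5$ otherwise. Short containers weigh zero, and singles that are not lone weigh $\mu$. Huge items of colour $M$ and size at most $1-\varphi$ weigh $1-\mu$. By (I), every bin weighs at least one.

Call a medium item \emph{low} if its whole class lies strictly below $\varphi$. A low item weighs $(1-x)/2+\mu x$, and we give the other medium items weight $(1+x)/2$. Call a huge item \emph{light} if its weight, after averaging over the colours of its class, is at most $1-\mu/2$. Items above $0.65$ need no averaging. A huge item that is not light has size above $1-\varphi-\zeta$, and above $1-\varphi$ if $\varphi\le0.35$.

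If $\varphi\le0.35$, we change the weights in the class containing $\varphi$. Its items now weigh $0.5696$, with an additional $0.012$ for those of size at least $\varphi$. Every short container also receives weight $0.012$. To justify this, consider a round with $\ell\le306$ lone singles. Its $847$ pairs and $306$ singles weigh $1000+\ell/2$. For $\ell=0$ the basic item weights cover this. For $\ell>0$, property (II) shows that its items and the short containers sharing its bins weigh at least
\[
2000\cdot0.5696+0.012\,(847+\ell)\ \ge\ 1000+\ell/2.
\]
Since $\delta+0.012c<1.22$, we may take $\Delta=1.22$, and a total excess of $0.35$ is allowed.

If $\varphi\le0.39$, a medium item has excess at most $0.5816-1.22/3<0.175$, and a light item at most $0.14$. If $\varphi>0.39$, every medium item of size at most $0.39$ is low. Table 3 then bounds the excess by $0.048$ for low items and by $0.058$ for the other medium items. A light item has excess at most $0.29$. This settles every $B$ whose huge item, if any, is light.

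Suppose that $B$ has a huge item that is not light. We show that the rest of $B$, which has size below $\varphi+\zeta$, weighs at most $0.57$.
\begin{itemize}
\item If it has no medium item, it weighs at most $1.22\cdot0.4251<0.519$.
\item If it has a low item and $\varphi\le0.39$, it weighs at most $1/2+1.22(0.3901-1/3)<0.57$. If it has a low item and $\varphi>0.39$, it weighs at most $0.519+0.048$.
\item If it has a medium item that is not low, its small items have total size below $2\zeta$. For $\varphi\le0.35$, the medium item is smaller than $\varphi$ and weighs $0.5696$. For $\varphi>0.35$, it is larger than $0.35$ and weighs at most $0.564$. The small items add less than $0.0003$.
\end{itemize}

\medskip
\emph{Case 3: no short container and no single is lone.} Give all of them weight zero. Treat each of the two tall volumes as follows. If no tall container of that volume is lone, these containers weigh zero. Otherwise the huge items that are their partners weigh zero, which is valid by (I).

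Take $\Delta=\delta$. A medium item weighs $(1-x)/2$ and has excess at most $0.0185$ by Table 3. A huge item that fits with a lone tall container weighs at most $11/12$ after averaging, so its excess is below $0.31$. These excesses are within the allowed total of $0.355$.

Suppose finally that $B$ has a huge item that fits with no lone tall container. If a tall container of volume $0.452$ is lone, the rest of $B$ weighs at most $0.452\,\delta+0.0185<0.57$. If no tall container is lone, each small item weighs $p$, and Lemma 4.1(a) or (b) applies. Otherwise only the volume $0.48$ occurs among the lone tall containers. The rest of $B$ then has size below $0.48$, and only small items in $(0.15,0.16]$ weigh more than $p$. Such an item does not fit there together with a medium item. So Lemma 4.1(a) applies if $B$ has a medium item, and Lemma 4.1(c) applies if it does not.
\end{proof}

\section{Related work and prior art}

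\emph{Floors for frameworks.} Playing several inputs against one fixed proportion goes back to Ramanan, Brown, Lee and Lee \cite{R}, who obtained $19/12$. The closest earlier result is the floor of $1.5762$ for Extreme Harmonic \cite{HS}. That framework has one red cardinality per type and keeps its smallest items in bins of their own. Advanced Harmonic has neither restriction, and Martin \cite{M} pointed out that the floor had not been established for it. Our bounds are numerically smaller, but they allow any grouping of the small items. Theorem 4.2 shows that some loss is unavoidable in this generality.

\emph{Lower-bound inputs.} The prefix of powers of $1/7$ is due to Balogh, B\'ek\'esi and Galambos \cite{BBG}. The branches with sizes near $1/2$, $1/3$ and $5/14$, and their offline packings, follow \cite{LB}. Separating the opening items from the others by adaptive sizes is the technique of \cite{Ba,CC,LB}. In \cite{LB} it is applied near $1/7$, and we apply it near $1/3$. What we add is the reduction of an arbitrary container packing to five numbers, and the inequalities that fixed pairing and greediness impose on them.

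\emph{Algorithms.} Section 4 takes from \cite{AH} the containers, the use of several cardinalities per class, partly filled containers of tiny items, and weights that depend on the final packing. Keeping the smallest medium items unpaired comes from \cite{Ba} and was brought to classic bin packing in \cite{HS}. The main difference from Advanced Harmonic is the colouring, which reserves a fixed share of the huge items for each kind of negative container. It prevents short containers from using up the huge items that singles need later.

\section{Open problems}

\begin{enumerate}
\item \textbf{The exact cost of fixed pairing.} The best ratio of a container algorithm with fixed pairing lies in $[1.5614,1.57]$. We do not claim that either endpoint is tight.
\item \textbf{Adaptive proportions.} How close to $104/67$ can a greedy container algorithm come?
\item \textbf{Randomization.} Lemma 3.3 chooses sizes according to the algorithm's decisions. What is the floor for randomized algorithms with fixed pairing against an oblivious adversary?
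\end{enumerate}

\end{document}
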